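\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{{\cal K}}
\newcommand{\B}{{\cal B}}
\newcommand{\V}{{\cal V}}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{{\rm err}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Oracle Complexity of Stochastic Convex Conic Optimization:\\
Linearized Constraints versus Lagrangian Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

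\begin{document}
\maketitle

\begin{abstract}
This paper determines the first-order oracle complexity of stochastic convex conic optimization, up to logarithmic factors, for every cone and every norm on the constraint space. Let $\Rad_N$ be the Rademacher complexity that governs the evaluation of the constraint at a single point from $N$ samples. We give a multilevel linearized stochastic approximation (MLSA) method whose objective gap and infeasibility after $N$ oracle calls are ${\rm O}(\Rad_N\log^2N)$ with high probability, in any dimension and with no constraint qualification. No method does better than $\Rad_N/128$, and in some geometries an extra factor $\sqrt{\log N}$ is unavoidable. MLSA uses the stochastic linearization of the constraint, and we prove that stochastic gradients of the Lagrangian cannot replace it. There are problem classes on which MLSA has error ${\rm O}(N^{-1/2}\log^2N)$, while every method using only these gradients has error $\Omega(N^{-1/4})$. This exponent is tight.
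\vskip 6pt\noindent\textbf{Key words}: stochastic convex conic optimization, stochastic minimax optimization, stochastic approximation, oracle complexity, Rademacher complexity, high probability bound.
\vskip 6pt\noindent\textbf{AMS subject classification}: 90C15, 90C25, 90C60
\end{abstract}

\section{Introduction}
We study the stochastic convex conic optimization problem
\begin{equation}\label{CP}
f^*=\min_{x\in X}\big\{f(x):\ g(x)=\E[G(x,\xi)]\in\K\big\},
\end{equation}
where $X\subset\R^n$ and $\K$ is a closed convex cone in a finite-dimensional space ${\cal Y}$. The inner product of ${\cal Y}$ serves only as a pairing. Sizes in ${\cal Y}$ are measured by two compact convex sets.

The first set $Y$ contains $0$ and generates the polar cone $\K^\circ$. It defines the infeasibility
\[
p(u)=\max_{y\in Y}\langle y,u\rangle .
\]
For any norm on ${\cal Y}$, intersecting $\K^\circ$ with the dual unit ball gives $p={\rm dist}(\cdot,\K)$. The second set $\B=-\B$ bounds the data. We normalize $\max_{u\in\B}p(u)=1$ and call $(\K,Y,\B)$ a \emph{geometry}. An instance in this geometry satisfies the following conditions.
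\begin{itemize}
\item[{\bf(A1)}] $X$ is convex and compact with Euclidean diameter at most $1$, and \eqref{CP} has a solution $x^*$.
\item[{\bf(A2)}] An oracle call at $x\in X$ draws a fresh independent $\xi$. It returns $H(x,\xi)\in\R^n$, $G(x,\xi)\in{\cal Y}$ and a linear map $J(x,\xi):\R^n\to{\cal Y}$, all jointly measurable. The means $f'(x)=\E H(x,\xi)$ and $g'(x)=\E J(x,\xi)$ satisfy, for all $z\in X$,
\[
f(z)\ge f(x)+\langle f'(x),z-x\rangle,\qquad g(x)+g'(x)(z-x)-g(z)\in\K .
\]
\item[{\bf(A3)}] $\|H(x,\xi)\|\le1$, $G(x,\xi)\in\B$, and $J(x,\xi)d\in\|d\|\B$ for all $d\in\R^n$.
\end{itemize}
Other bounds reduce to these by scaling. We assume neither smoothness, nor convexity of individual samples, nor the existence of multipliers. The error of $x\in X$ is
\[
\err(x)=\max\{f(x)-f^*,\ p(g(x))\}\in[0,1].
\]
For a fixed geometry, ${\cal E}_N$ denotes the infimum, over randomized methods making at most $N$ calls, of the worst expected error over all instances in all dimensions $n$.

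\subsection{Special Cases}
\begin{description}
\item[Cones in a Hilbert space.] Let $\B$ be the Euclidean unit ball and $p$ the Euclidean distance to $\K$. After scaling, this covers the conic problem of Dai, Wang and Zhang \cite{DWZ}, with $H$ a sample gradient and $J={\rm D}_xG$.
\item[Semidefinite constraints.] Let $\K$ be the negative semidefinite $d\times d$ matrices, $p=(\lambda_{\max})_+$, and $\B$ the unit ball of the spectral norm. A Euclidean bound on the same data can be larger by $\sqrt d$.
\item[Constraints on many subpopulations.] Let ${\cal H}$ be a finite but arbitrarily large family of events, and let $\phi(\cdot,\xi)$ be convex and $1$-Lipschitz with $|\phi|\le1$. The constraints
\begin{equation}\label{groups}
\E[\one\{\xi\in h\}\phi(x,\xi)]\le0\qquad(h\in{\cal H})
\end{equation}
impose a Neyman--Pearson type requirement on every group $h$. Here $\K$ is the nonpositive orthant, $p(u)=\max_h(u_h)_+$, and $\B$ is the convex hull of the vectors $\pm(\one\{\xi\in h\})_{h\in{\cal H}}$.
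\end{description}

\subsection{Motivation and Contributions}
The two methods of \cite{DWZ} use different information. Applied to the Lagrangian of \eqref{CP}, the proximal subgradient method SAPS reads only its stochastic gradients. The augmented Lagrange method LSAAL also reads the linearization $G(x^k,\xi)+J(x^k,\xi)(x-x^k)$. It is introduced there to deal with unbounded multipliers, and both methods are analyzed in a Hilbert norm at the rate $N^{-1/2}$. This suggests two questions. How does the difficulty of \eqref{CP} depend on the cone and the norm? Is the linearization necessary?

We call a method \emph{Lagrangian} if at each call it chooses $(x,y)\in X\times\K^\circ$ and sees only
\[
H(x,\xi),\qquad G(x,\xi),\qquad J(x,\xi)^*y .
\]
Its computations are unrestricted. SAPS, stochastic mirror descent on the Lagrangian with any prox-function, and minibatch switching methods are all of this kind. Let ${\cal E}^{\rm Lag}_N$ be the analogue of ${\cal E}_N$ for Lagrangian methods. With independent uniform signs $\sigma_i$, put
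\[
\Rad_N=\max_{u_1,\dots,u_N\in\B}\E\,p\Big(\frac1N\sum_{i=1}^N\sigma_iu_i\Big).
\]
This quantity controls the error of a sample mean of $G(x,\xi)$ at one fixed $x$. Our results are the following.
\begin{itemize}
\item In every geometry, for $N\ge2$,
\[
\Rad_N/128\ \le\ {\cal E}_N\ \le\ C\,\Rad_N\log^2N
\]
with a universal constant $C$ (Theorems \ref{upper} and \ref{lower}). Thus \emph{solving a stochastic conic program costs about as much as evaluating its constraint once}. The method accesses the cone only through linear maximization over $Y$.
\item \emph{Lagrangian methods can be quadratically slower.} Suppose that $M$ samples evaluate the constraint to accuracy $\eps$. With linearizations, $M$ calls solve \eqref{CP} to that accuracy, up to logarithms. Lagrangian methods can need order $M\eps^{-2}$ calls, even under the Slater condition, and this is tight up to logarithms (Theorem \ref{sep} and Remarks \ref{batch} and \ref{slater}). For $M\asymp\eps^{-2}$ the gap is $\eps^{-2}$ against $\eps^{-4}$.
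\item A logarithmic factor in the first result is necessary. There are geometries with ${\cal E}_N\ge c\sqrt{\log N}\,\Rad_N$ (Theorem \ref{log}).
\end{itemize}

\subsection{Related Work}
\begin{description}
\item[Stochastic convex programming.] Rates of order $N^{-1/2}$ under the Slater condition or bounded multipliers appear in \cite{BDL,YNW}, which also linearize the constraints. Lin et al.\ \cite{Lin} give a level-set method under strict feasibility. Yu, Lee and Lee \cite{YLL} remove the Slater condition for a scalar constraint at a logarithmic cost. The bound of \cite{DWZ} for general cones concerns an augmented Lagrangian gap at a fixed saddle point. We use $\err$ because that gap does not by itself control infeasibility: for $f=0$, zero multipliers and penalty $N^{-1/2}$, it is ${\rm O}(N^{-1/2})$ at every $x$.

\item[Minimax problems in general norms.] Mirror descent \cite{NJLS,NY} handles other norms through a uniformly convex function of the multiplier. Its guarantees are governed by martingale type \cite{SST}. They can be vacuous when $\Rad_N={\rm O}(N^{-1/2})$, as for the nonreflexive spaces of type $2$ of James \cite{James}. The switching method of Polyak \cite{Polyak}, in the stochastic form of Lan and Zhou \cite{LZ}, needs no such function but pays for a fresh minibatch at every step. For \eqref{groups} the closest work is on hybrid online learning \cite{LM,OKK,WSS}; see Section \ref{sec:app}. Rademacher complexity of linear classes also appears in \cite{CLY}, in a model where whole sample functions are available. We count first-order oracle calls instead.

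\item[Techniques.] MLSA is a switching method with recursive estimates. Such estimates come from variance reduction \cite{Fang,ZXG} and have been applied to constraint values in \cite{LX,Luo}. Integrating stochastic derivatives along segments is used in \cite{Arj}, and dyadic difference estimators in \cite{WZ}. Using an earlier iterate as the comparator is an idea from last-iterate analysis \cite{SZ}. The main new step is Proposition \ref{pieces}, which bounds the movement of the iterates at every scale. The lower bounds of Sections \ref{sec:lag} and \ref{sec:log} start from the classical maximum of affine functions \cite{NY} and hide its pieces in a tree of constraints, similar to a mistake tree \cite{Lit}.
\end{description}

\subsection{Organization and notations}
{\bf Organization.} Section \ref{sec:alg} presents and analyzes MLSA. Section \ref{sec:low} proves the three lower bounds. Section \ref{sec:app} gives applications and Section \ref{sec:dis} lists what remains open. Four auxiliary lemmas are proved in the Appendix.\\[2mm]
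{\bf Notations.} The Euclidean norm is $\|\cdot\|$ and the projection onto $X$ is $\Pi_X$. The letters $c,C$ denote positive universal constants. On $\R\times{\cal Y}$ we use the seminorm
\[
|(v,u)|_Y=|v|+\max_{y\in Y}|\langle y,u\rangle| .
\]

\section{Multilevel Linearized Stochastic Approximation Method}\label{sec:alg}
Fix $x^1\in X$, normalize $f(x^1)=0$, and write $w(x)=(f(x),g(x))$. For $a,x\in X$, draw $z_1,\dots,z_b$ independently and uniformly from the segment $[a,x]$, call the oracle at each, and set
\[
\Delta_b(a,x)=\frac1b\sum_{i=1}^b\Big(\langle H(z_i,\xi_i),x-a\rangle,\ J(z_i,\xi_i)(x-a)\Big).
\]

\begin{lemma}\label{incr}
Let $\|x-a\|\le\rho$ and $\Lambda>0$. Then $|w(x)-w(a)|_Y\le2\rho$, and with probability at least $1-e^{-\Lambda}$,
\[
|\Delta_b(a,x)-(w(x)-w(a))|_Y\le\rho\big(7\Rad_b+\sqrt{8\Lambda/b}\big).
\]
\end{lemma}
\pf For $y\in Y$, conditions (A2) and (A3) show that $\langle y,g(\cdot)\rangle$ is convex, with subgradients $g'(\cdot)^*y$ of norm at most $1$. The same holds for $f$ and $f'$. This gives the first claim. On a segment, a Lipschitz convex function is the integral of any selection of its subgradients. Hence $|\E\Delta_b(a,x)-(w(x)-w(a))|_Y=0$, and Lemma \ref{mean} gives the second claim. \epf

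Short increments therefore need few samples. The method keeps anchors $a_0,\dots,a_L$, with $a_\ell$ within distance $2^{-\ell}$ of the iterate, and estimates $w_\ell$ of $w(a_\ell)$. For an integer $L\ge1$ and $\delta\in(0,1)$, set
\begin{equation}\label{par}
T=4^L,\quad \Lambda=\log\frac{2LT^2}{\delta},\quad
\eps=(L+1)\Big(20\Rad_T+6\sqrt{\Lambda/T}\Big),\quad \gamma=\frac1{T\eps}.
\end{equation}
Any upper bound on $\Rad_T$ may be used in its place, with the corresponding value of $\eps$. Note that
\begin{equation}\label{slack}
\Lambda\ge1,\qquad T\eps^2\ge144\Lambda .
\end{equation}

\begin{algorithm}[ht]
\caption{Multilevel linearized stochastic approximation (MLSA) method}\label{MLSA}
\begin{algorithmic}[1]
\State Set $a_0=\dots=a_L=x^1$ and $w_0=\dots=w_L=\big(0,\frac1T\sum_{i=1}^TG(x^1,\xi_i)\big)$. Set $\tau_0=2$, $\bar x=x^1$ and $k=1$.
\State If $\|x^k-a_\ell\|>2^{-\ell}$ for some $\ell\ge1$, take the smallest such $\ell$ and \emph{refresh level $\ell$}: compute $\widehat w=w_{\ell-1}+\Delta_{4^{L-\ell}}(a_{\ell-1},x^k)$, and set $a_j=x^k$, $w_j=\widehat w$ for all $j\ge\ell$. In either case put $(v_k,u_k)=w_L$.
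\State If $p(u_k)\le3\eps$ and $v_k-3\eps<\tau_{k-1}$, call $k$ a \emph{record} and set $\tau_k=v_k-3\eps$, $\bar x=x^k$. Otherwise set $\tau_k=\tau_{k-1}$.
\State Call the oracle at $x^k$. If $v_k-\tau_k\ge p(u_k)$, set $o_k=1$ and $d_k=H(x^k,\xi)$. Otherwise set $o_k=0$ and $d_k=J(x^k,\xi)^*y^k$, where $y^k$ maximizes $\langle y,u_k\rangle$ over $Y$. Put $x^{k+1}=\Pi_X(x^k-\gamma d_k)$.
\State Increase $k$ and return to Step 2. Output $\bar x$ after $T$ iterations, or earlier if another call would exceed the budget $N$.
\end{algorithmic}
\end{algorithm}

\subsection{Progress and movement of the iterates}
In this subsection we ignore the budget and let all $T$ iterations run. Let $\bar d_k$ be the conditional mean of $d_k$ before the call in Step 4, so that $\bar d_k$ is $f'(x^k)$ or $g'(x^k)^*y^k$. Put $\zeta_k=d_k-\bar d_k$. Then $\|d_k\|\le1$ and $\|\zeta_k\|\le2$.

\begin{lemma}\label{event}
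With probability at least $1-\delta$, the following hold for all $1\le s\le t\le T$ and all $\rho\in\{2^{-2},\dots,2^{-L-1}\}$:
\begin{gather}
|(v_t,u_t)-w(x^t)|_Y\le\eps,\label{E1}\\
\sum_{k=1}^t\langle\zeta_k,x^*-x^k\rangle\le\sqrt{8T\Lambda},\label{E2}\\
\sum_{k=s}^{t-1}\langle\zeta_k,x^s-x^k\rangle\one\{\|x^k-x^s\|\le\rho\}\le\rho\sqrt{8(t-s)\Lambda}.\label{E3}
\end{gather}
\end{lemma}
\pf Put $\eps'=\eps/(L+1)$. At a refresh of level $\ell$, the segment has length at most $2^{1-\ell}$, by the minimality of $\ell$ or, for $\ell=1$, by (A1). Lemma \ref{reg} gives $2^{-\ell}\Rad_{4^{L-\ell}}\le\sqrt2\,\Rad_T$. By Lemma \ref{incr}, applied conditionally on the past, the increment has error at most
\[
14\sqrt2\,\Rad_T+2\sqrt{8\Lambda/T}\le\eps',
\]
except with probability $e^{-\Lambda}$. By Lemma \ref{mean}, the initial estimate has error at most $\eps_0=7\Rad_T+\sqrt{8\Lambda/T}$, with the same exceptional probability.

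If none of these at most $T+1$ estimates fails, then $|w_j-w(a_j)|_Y\le\eps_0+j\eps'$ at all times, by induction on the refreshes. After Step 2 we have $\|x^t-a_L\|\le2^{-L}$, so $|w(x^t)-w(a_L)|_Y\le2/\sqrt T\le6\Rad_T$. Since $\eps_0+6\Rad_T\le\eps'$, we obtain \eqref{E1}.

By the Azuma--Hoeffding inequality, each instance of \eqref{E2} or \eqref{E3} fails with probability at most $e^{-\Lambda}$. There are at most $2T+1+LT(T-1)/2\le2LT^2$ nontrivial events in all. \epf

For the rest of this subsection we work on this event. We also assume $\eps\le1$, since otherwise every point has error at most $\eps$. Define
\[
\varphi_k=\max\{v_k-\tau_k,\ p(u_k)\},\qquad \omega_k=\varphi_k+o_k(\tau_k-f^*).
\]
Step 3 ensures that $\varphi_k\ge3\eps$, with equality at records. The sequence $\tau_k$ is nonincreasing, and $\tau_0\ge f^*+\eps$ because $|f^*|\le1$. Let $k_*$ be the last $k\in\{0,\dots,T\}$ with $\tau_k\ge f^*+\eps$.

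\begin{lemma}\label{progress}
We have $\gamma\sum_{k=1}^{k_*}\omega_k\le2$ and $k_*<T$. The index $k_*+1$ is a record, and every record $k>k_*$ satisfies $\err(x^k)\le5\eps$.
\end{lemma}
\pf If $o_k=1$, then $\langle\bar d_k,x^k-x^*\rangle\ge f(x^k)-f^*\ge\omega_k-\eps$. If $o_k=0$, then
\[
\langle\bar d_k,x^k-x^*\rangle\ge\langle y^k,g(x^k)-g(x^*)\rangle\ge p(u_k)-\eps=\omega_k-\eps .
\]
For every $z\in X$, nonexpansiveness of $\Pi_X$ gives
\begin{equation}\label{step}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\gamma\langle d_k,z-x^k\rangle+\gamma^2 .
\end{equation}
Summing with $z=x^*$ and using \eqref{E2} and \eqref{slack}, we get
\[
\sum_{k=1}^{k_*}(\omega_k-\eps)\le\frac1{2\gamma}+\frac{\gamma T}2+\sqrt{8T\Lambda}\le T\eps .
\]
Thus $3\eps k_*\le\sum_{k\le k_*}\omega_k\le2T\eps$, which proves the first two claims. The level drops at $k_*+1$, so this index is a record. At any record $k>k_*$, \eqref{E1} gives $p(g(x^k))\le4\eps$ and $f(x^k)\le\tau_k+4\eps<f^*+5\eps$. \epf

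It remains to bound the number of refreshes. The estimate $\|x^{k+1}-x^k\|\le\gamma$ is too weak for this. The next lemma shows that the distance travelled grows like the square root of the elapsed time.

\begin{lemma}\label{local}
Let $1\le s\le t\le k_*$ and $\rho\in\{2^{-2},\dots,2^{-L-1}\}$. Suppose that
\[
\gamma(t-s)\varphi_s\le\frac{\rho^2}{12},\qquad
\gamma\sum_{k=s}^{t-1}o_k(\tau_s-\tau_k)\le\frac{\rho^2}8 .
\]
Then $\|x^k-x^s\|\le\rho$ for $s\le k\le t$.
\end{lemma}
\pf For $k\ge s$ we have
\begin{equation}\label{back}
\langle\bar d_k,x^s-x^k\rangle\le\varphi_s+o_k(\tau_s-\tau_k).
\end{equation}
Indeed, if $o_k=1$, the left side is at most $v_s-v_k+2\eps\le(\varphi_s+\tau_s)-(\varphi_k+\tau_k)+2\eps$. If $o_k=0$, it is at most $\langle y^k,g(x^s)-g(x^k)\rangle\le\varphi_s-\varphi_k+2\eps$. In both cases $\varphi_k\ge3\eps$ gives \eqref{back}.

Suppose that $s+m\le t$ is the first index with $\|x^{s+m}-x^s\|>\rho$. Sum \eqref{step} with $z=x^s$, and apply \eqref{back} and \eqref{E3}:
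\begin{align*}
\|x^{s+m}-x^s\|^2&\le2\gamma m\varphi_s+\rho^2/4+2\gamma\rho\sqrt{8m\Lambda}+\gamma^2m\\
&\le2\gamma m\varphi_s+3\rho^2/4+17\gamma^2m\Lambda .
\end{align*}
By \eqref{slack}, $17\gamma\Lambda\le\eps\le\varphi_s$. The right side is therefore at most $3\gamma m\varphi_s+3\rho^2/4\le\rho^2$, a contradiction. \epf

\begin{proposition}\label{pieces}
For each $\ell\in\{1,\dots,L\}$, the set $\{1,\dots,k_*\}$ can be split into at most $256\cdot4^\ell+2L+1$ intervals, on each of which the iterates have diameter at most $2^{-\ell}$.
\end{proposition}
\pf Assume $k_*\ge1$ and put $\rho=2^{-\ell-1}$. We form three partitions into intervals.
\begin{itemize}
\item[(i)] Apply Lemma \ref{cover} with $\lambda_k=\rho^2/(12\gamma\varphi_k)$. Lemma \ref{progress} gives $\sum_{k\le k_*}1/\lambda_k\le24/\rho^2$, so there are at most $2+L+48/\rho^2$ intervals.
\item[(ii)] Group the indices by the value of $\lfloor8\gamma\rho^{-2}\sum_{j<k}\omega_j\rfloor$. There are at most $1+16/\rho^2$ groups.
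\item[(iii)] Group the indices by the value of $\lfloor\log_2((\tau_k-f^*)/\eps)\rfloor$. Since $\eps\le\tau_k-f^*\le3$ and $\eps\ge12\cdot2^{-L}$, there are at most $L$ groups.
\end{itemize}
The common refinement has at most $64/\rho^2+2L+1$ intervals. Let $[a,t]$ be one of them. By (i), some $s_0\le a$ satisfies $t-s_0\le\lambda_{s_0}$. Let $s$ be the last record in $[s_0,a]$, or $s=s_0$ if there is none. Records minimize $\varphi$, so $\varphi_s\le\varphi_{s_0}$, and the first hypothesis of Lemma \ref{local} holds.

For $s\le k\le a$ we have $\tau_k=\tau_s$. For $a\le k\le t$, (iii) gives $\tau_s-\tau_k=\tau_a-\tau_k\le\tau_k-f^*$. Hence, by (ii),
\[
\gamma\sum_{k=s}^{t-1}o_k(\tau_s-\tau_k)\le\gamma\sum_{k=a}^{t-1}\omega_k\le\rho^2/8 .
\]
By Lemma \ref{local}, all iterates with index in $[a,t]$ lie within $\rho$ of $x^s$. \epf

\subsection{High probability performance analysis}
\begin{theorem}\label{upper}
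Let {\bf(A1)}--{\bf(A3)} hold and let $N\ge260L4^L$. With probability at least $1-\delta$, Algorithm \ref{MLSA} returns $\bar x$ with $\err(\bar x)\le5\eps$. For the largest admissible $L$, this gives
\begin{equation}\label{rate}
\err(\bar x)\le C\log^{3/2}N\,\Big(\Rad_N+\sqrt{\log(N/\delta)/N}\Big).
\end{equation}
In particular, ${\cal E}_N\le C\,\Rad_N\log^2N$ in every geometry and for every $N\ge2$.
\end{theorem}
\pf Work on the event of Lemma \ref{event}, and consider one interval of Proposition \ref{pieces}. Once level $\ell$ is refreshed in it, $a_\ell$ remains an iterate of that interval until the interval ends. So level $\ell$ is not refreshed there again. The number of calls through iteration $k_*+1$ is therefore at most
\[
2T+\sum_{\ell=1}^L4^{L-\ell}\big(256\cdot4^\ell+2L+2\big)\le260LT\le N .
\]
Thus the output is a record later than $k_*$, and Lemma \ref{progress} applies.

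For the largest $L$ we have $N/T\le CL$ and $L\le C\log N$. Lemma \ref{reg} gives $\Rad_T\le2\sqrt{N/T}\,\Rad_N$, and \eqref{rate} follows. For the last claim, take $\delta=1/N$ and use $\err\le1$ and $N^{-1/2}\le3\Rad_N$. These two inequalities also cover $2\le N<1040$. \epf

\begin{remark}\label{batch}
For comparison, let $M\ge T\ge2$ be arbitrary integers and replace the anchors by fresh estimates. Take $v_k$ to be the first component of $\Delta_M(x^1,x^k)$, and $u_k$ the mean of $M$ values $G(x^k,\xi)$. This Lagrangian method is a variant of that in \cite{LZ}. With $\Lambda=\log(3T^2)$ and $\eps=14\Rad_M+12\sqrt{\Lambda/T}$, relations \eqref{slack}--\eqref{E2} hold with probability at least $1-1/T$. Lemma \ref{progress} uses only these relations, so
\[
{\cal E}^{\rm Lag}_{3MT}\le C\big(\Rad_M+\sqrt{\log T/T}\big).
\]
\end{remark}

\section{Lower Bounds}\label{sec:low}
\subsection{A lower bound in every geometry}
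\begin{theorem}\label{lower}
In every geometry, ${\cal E}_N\ge\Rad_N/128$. The bound holds for instances with affine samples and $J={\rm D}_xG$. If $\B$ meets ${\rm int}\,\K$, these instances can be chosen to satisfy the Slater condition.
\end{theorem}
\pf Put $m=8N$ and let $u_1,\dots,u_m\in\B$ attain $\Rad_m$. Choose $u_0\in\B\cap\K$, in ${\rm int}\,\K$ if possible. Let $\theta$ be uniform on $\{\pm1\}^m$. Let $y(\theta)$ maximize $\langle y,\sum_i\theta_iu_i\rangle$ over $Y$, and put $\bar y=\E y(\theta)\in Y$. On the ball $X$ of radius $1/2$ in $\R^{1+m}$, with $\xi$ uniform on $\{1,\dots,m\}$, define
\[
Ax=\frac12\Big(x_0u_0+\frac1{\sqrt m}\sum_{i=1}^mx_iu_i\Big),\quad
G(x,\xi)=Ax+\frac18\theta_\xi u_\xi,\quad f(x)=-\langle\bar y,Ax\rangle .
\]
Conditions (A2) and (A3) hold with $J=A$ and $H=-A^*\bar y$.

The point $x^*=(0,-\theta/(4\sqrt m))$ has $g(x^*)=0$. It is optimal, because $f(x)-f(x^*)=-\langle\bar y,g(x)\rangle\ge0$ for feasible $x$. Also $g(x^*+e_0/4)=u_0/8$, which proves the claim about the Slater condition. The function $q(u)=p(u)-\langle\bar y,u\rangle$ is sublinear, and $2\,\err(x)\ge q(g(x))$.

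Let $S$ be the set of indices drawn in $N$ calls. The output $\hat x$ is determined by the draws, by $(\theta_i)_{i\in S}$, and by the random seed of the method. Obtain $\theta'$ from $\theta$ by resampling the signs in $S$. Then $\theta'$ is uniform and independent of these data. Moreover,
\[
8m\,g(\hat x)+\sum_{i\in S}\theta_i'u_i=a+\sum_{i=1}^m\theta_i'u_i,
\]
where $a=8mA\hat x+\sum_{i\in S}\theta_iu_i$ depends only on the data. By independence,
\[
\E q\Big(a+\sum_i\theta_i'u_i\Big)\ge\E\Big\langle y(\theta')-\bar y,\ a+\sum_i\theta_i'u_i\Big\rangle=m\Rad_m .
\]
Since $|S|\le N$, we also have $\E q(\sum_{i\in S}\theta_i'u_i)\le N\Rad_N$. Lemma \ref{reg} gives $m\Rad_m\ge2N\Rad_N$. Subadditivity of $q$ now yields $16m\,\E\,\err(\hat x)\ge N\Rad_N$. \epf

\subsection{Lagrangian methods}\label{sec:lag}
The next two constructions share some notation. Given integers $T$ and $Q$, let $\F=\{0,1\}^Q$. Bit strings are treated as vectors over the two-element field, so a uniform string $a$ satisfies
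\begin{equation}\label{char}
\E(-1)^{a\cdot s}=\one\{s=0\}.
\end{equation}
Let $X$ be the ball of radius $1/2$ in $\R^n$, where $n=T2^Q$ and the coordinates are $x_{j,s}$ for $1\le j\le T$, $s\in\F$. Put
\[
\alpha=\frac1{4\sqrt T},\qquad\beta=\frac\alpha{2T},\qquad c_i=2\alpha-2i\beta\quad(1\le i\le T).
\]
We take $f=0$ and $H=0$. The instance depends on a uniform secret $\theta\in\F^T$, and $x^*=2\alpha\sum_je_{j,\theta_j}\in X$ will be feasible.

Say that $x$ is \emph{blind from $k$} if $|x_{j,\theta_j}|\le\beta$ for all $j\ge k$. A point of $X$ has at most $16T^3$ coordinates of modulus above $\beta$. Suppose that $x$ is determined by some information, given which each $\theta_j$ with $j\ge k$ takes each value with probability at most $\eta$. Then
\begin{equation}\label{blind}
{\rm Prob}\{x\mbox{ is not blind from }k\}\le16T^3\eta .
\end{equation}

Constraints will be indexed by words $t$ in lexicographic order. We write $|t\wedge t'|$ for the length of the longest common prefix. For fixed $t'$, the sets $\{t:|t\wedge t'|\ge i\}$ are nested intervals. For a vector $u$ with ordered coordinates, define
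\[
V_2(u)=\max_{t_0<\dots<t_r}\Big(\sum_{j=1}^r|u(t_j)-u(t_{j-1})|^2\Big)^{1/2},\qquad
\V(S)=\{u:\|u\|_\infty\le1,\ V_2(u)\le S\}.
\]
If the coordinates split into $P$ intervals on which $u$ is constant, then $V_2(u)\le2\sqrt P\|u\|_\infty$.

\begin{theorem}\label{sep}
For all integers $M\ge T\ge1$ there is a geometry, with $\K$ an orthant, such that
\[
\Rad_b\le C\sqrt{\frac M{Tb}}\quad\mbox{for all }b\ge1,\qquad
{\cal E}^{\rm Lag}_{MT}\ge\frac1{40\sqrt T}.
\]
In particular, for every $N\ge2$ there is a geometry in which
\[
{\cal E}_N\le CN^{-1/2}\log^2N\qquad\mbox{and}\qquad{\cal E}_N^{\rm Lag}\ge N^{-1/4}/60 .
\]
\end{theorem}
\pf The second statement follows from the first and Theorem \ref{upper} by taking $M=T=\lceil\sqrt N\rceil$. To prove the first, let $Q=20M$, and let $\K$ be the nonpositive orthant with coordinates $t\in\F^T$. Define
\[
h_0=0,\quad h_i(x)=c_i-x_{i,\theta_i},\quad\Gamma_i=\max_{0\le j\le i}h_j,\qquad
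g(x)(t)=\Gamma_{|t\wedge\theta|}(x).
\]
Each coordinate of $g$ is convex, and $g(x^*)=0$.

\emph{The oracle.} Let $\kappa=\kappa(x)\in\{1,\dots,T+1\}$ be the smallest index from which $x$ is blind. If $\kappa=T+1$, put $G=g$. Otherwise, for $j>\kappa$ we have $h_j(x)\le c_j+\beta\le c_\kappa-\beta\le h_\kappa(x)$, so $\Gamma_j(x)=\Gamma_\kappa(x)$. Draw $a$ uniformly from $\F$ and put
\begin{align}
G(x,\xi)(t)={}&\Gamma_{\min\{|t\wedge\theta|,\kappa-1\}}(x)\nonumber\\
&+\one\{|t\wedge\theta|\ge\kappa-1\}\,(-1)^{a\cdot(t_\kappa-\theta_\kappa)}
\min\big\{2\alpha,(c_\kappa-x_{\kappa,t_\kappa}-\Gamma_{\kappa-1}(x))_+\big\}.\label{Gdef}
\end{align}
By \eqref{char} and $h_\kappa(x)\le2\alpha$, the mean of $G$ is $g(x)$.

Let $j(t)$ be the smallest maximizer of $h_j(x)$ over $0\le j\le|t\wedge\theta|$. Row $t$ of $J(x,\xi)$ is $\nabla h_{j(t)}+\zeta$. Here $\zeta$ is uniform on $[-n^{-1/2},n^{-1/2}]^n$, is the same in all rows, and is independent of $a$. Thus (A2) holds with $\xi=(a,\zeta)$.

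\emph{The geometry.} As functions of $t$, both $g(x)$ and the first term of \eqref{Gdef} are unimodal with values in $[0,1]$. They therefore lie in $\V(2)$. The second term has at most $2^Q+2$ constant pieces, so it lies in $2\alpha\V(2^Q)$.

The index $j(t)$ takes each value on at most two intervals, and $\nabla h_1,\dots,\nabla h_T$ are orthonormal. Using $(r-r')^2\le2r^2+2r'^2$, we get $V_2(Jd)^2\le8\|d\|^2$. Also $\|Jd\|_\infty\le2\|d\|$. Hence (A3) holds in the geometry
\[
\B=2\V(2)+2\alpha\V(2^Q),\qquad p(u)=(2+2\alpha)^{-1}\max_tu(t)_+ .
\]
Lemma \ref{var} gives $\Rad_b\le C(1+\alpha\sqrt Q)/\sqrt b\le C\sqrt{M/(Tb)}$.

\emph{A surrogate run.} Fix a Lagrangian method. By homogeneity, we may assume that each queried $y$ is a probability vector. Divide the $MT$ calls into epochs $k=1,\dots,T$ of $M$ calls each. In epoch $k$, the surrogate oracle differs from the true one in two ways. It computes $\kappa$ as if $x$ were blind from $k$, so that $\kappa\le k$. It also restricts the maximization defining $j(t)$ to $j\le k-1$.

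The surrogate run through epoch $k$ is a function of the seed, all samples $\xi$, the secrets $\theta_1,\dots,\theta_{k-1}$, and the $M$ bits $a\cdot\theta_k$ of epoch $k$. Given this information, each $\theta_j$ with $j\ge k$ is uniform on an affine subspace of codimension at most $M$. Therefore \eqref{blind} holds with $\eta=2^{M-Q}$ for each query of epoch $k$, and for the output when $k=T$. Likewise, the mass $\mu=\sum_{t:\,t_k=\theta_k}y(t)$ of a queried multiplier satisfies $\E\mu\le\eta$.

\emph{Comparison of the runs.} Fix $\theta$ and a query $(x,y)$ in epoch $k$, with $x$ blind from $k$. The two oracles give the same $G$. Their rows of $J$ differ only where $|t\wedge\theta|\ge k$. So the two laws of $J^*y$ are translates of the law of $\zeta$ by vectors at $\ell_1$-distance at most $2\mu$. The total variation distance between the two answers is then at most $\sqrt n\,\mu$.

Couple the runs call by call, and bound the probability of a first disagreement along the surrogate run. The probability that the true output $\hat x$ is not blind from $T$ is at most
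\[
(MT+1)\,2^{M-Q}\big(16T^3+\sqrt T\,2^{Q/2}\big)
\le(M^2+1)\big(16M^32^{-19M}+\sqrt M\,2^{-9M}\big)<\frac12 .
\]
If $\hat x$ is blind from $T$, then $g(\hat x)(\theta)\ge c_T-\beta\ge\alpha/2$, so $\err(\hat x)\ge\alpha/5$. The expected error is at least $\alpha/10$. \epf

\begin{remark}\label{slater}
The Slater condition does not remove the gap. For $T\ge4$, add a coordinate $x_0$ to the ball, take $f(x)=x_0$, and subtract $x_0$ from every constraint. Replace $2\V(2)$ by $3\V(2)$ in $\B$ and renormalize $p$. Then $f^*=0$, and all constraints are at most $-1/4$ at $e_0/2$. The answers change only by known terms, and $\err(x)\ge c\,\Gamma_T(x)$. Hence Theorem \ref{sep} persists with other constants.
\end{remark}

\subsection{Necessity of a logarithmic factor}\label{sec:log}
We now allow the method to see all of $J$. We superimpose $L$ chains with a common solution, one for each dyadic scale. Their violations add up to order $L$, while their contributions to $\Rad_N$ add up only to order $\sqrt L$.

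\begin{theorem}\label{log}
For every integer $L\ge1$ and $N=10L2^L$, there is a geometry, with $\K$ an orthant, in which ${\cal E}_N\ge c\sqrt{\log N}\,\Rad_N$.
\end{theorem}
\pf Use the notation of Section \ref{sec:lag} with $T=2^L$ and $Q=20L$, so that $N=QT/2$. For $\ell=0,\dots,L-1$, split $\{1,\dots,T\}$ into $T_\ell=T2^{-\ell}$ consecutive blocks $I_{\ell,i}$ of size $2^\ell$.

A \emph{label} of level $\ell$ consists of one element of $\F$ for each position of a block, followed by a \emph{pad} of $4Q2^\ell$ bits. It has $5Q2^\ell$ bits in all. The true label $\vartheta^\ell_i$ consists of $(\theta_j)_{j\in I_{\ell,i}}$ and an independent uniform pad. The constraints of level $\ell$ are indexed by words $t$ of $T_\ell$ labels. Let $t[j]\in\F$ be the element that $t$ assigns to position $j$, and put
\[
h^t_0=0,\quad h^t_i(x)=c_i-2^{-\ell}\sum_{j\in I_{\ell,i}}x_{j,t[j]},\quad
\Gamma^t_i=\max_{0\le r\le i}h^t_r,\qquad
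g_\ell(x)(t)=\Gamma^t_{|t\wedge\vartheta^\ell|}(x).
\]
Let $D^t_i(x)$ be the gradient of the first maximizer in $\Gamma^t_i(x)$. The constraint is $g=(g_\ell)_\ell\le0$. It is convex, and $g(x^*)=0$.

\emph{The oracle.} At level $\ell$, let $\kappa$ be the smallest $i$ such that $x$ is blind from $\min I_{\ell,i}$, or $\kappa=T_\ell$ if there is none. As before, for $t=\vartheta^\ell$ the quantities $\Gamma^t_i(x)$ and $D^t_i(x)$ are constant in $i\ge\kappa$. The sample $\xi$ consists of independent uniform labels $a^\ell_i$. Put
\[
\psi_i(t)=\begin{cases}\one\{t_i=\vartheta^\ell_i\},& i\le\kappa-2,\\
(-1)^{a^\ell_i\cdot(t_i-\vartheta^\ell_i)},& i\in\{\kappa-1,\kappa\},\end{cases}
\]
and
\[
G_\ell(x,\xi)(t)=\sum_{i=1}^\kappa\psi_1(t)\cdots\psi_i(t)\big(\Gamma^t_i(x)-\Gamma^t_{i-1}(x)\big).
\]
Define row $t$ of $J_\ell$ by the same formula, with $D$ in place of $\Gamma$. By \eqref{char}, the means telescope to $g_\ell(x)(t)$ and to its subgradient $D^t_{|t\wedge\vartheta^\ell|}(x)$. So (A2) holds.

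\emph{The geometry.} Let $A_r(d)$ be the average of the $r$ largest moduli of the coordinates of $d$. It is nonincreasing in $r$, and Hardy's inequality gives $\sum_rA_r(d)^2\le4\|d\|^2$. Hence
\[
\sum_\ell2^\ell A_{2^\ell}(d)^2\le8\|d\|^2 .
\]
The terms with $i\le\kappa-2$ telescope, so
\[
\|G_\ell\|_\infty\le2\alpha+A_{2^\ell}(x),\qquad\|J_\ell d\|_\infty\le5A_{2^\ell}(d).
\]
Where $|t\wedge\vartheta^\ell|<\kappa-2$, these vectors depend only on $|t\wedge\vartheta^\ell|$. Elsewhere they depend only on the labels of $t$ with index $\kappa-1$ or $\kappa$. They therefore have at most $2T+2^{10Q2^\ell}$ constant pieces. It follows that (A3) holds with
\[
\B=\Big\{(u_\ell)_\ell:\ u_\ell\in\mu_\ell\V\big(2^{6Q2^\ell}\big)\mbox{ for some }\mu_\ell\ge0\mbox{ with }\sum_\ell2^\ell\mu_\ell^2\le200\Big\}.
\]
Take $p(u)=\nu^{-1}\sum_\ell\max_tu_\ell(t)_+$, with the normalizing constant $\nu=(200\sum_\ell2^{-\ell})^{1/2}\in[14,20]$. For $N$ elements of $\B$ with weights $\mu_{\ell,r}$, Lemma \ref{var} and the Cauchy--Schwarz inequality give
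\begin{equation}\label{radlog}
\Rad_N\le\frac CN\max_\mu\sum_\ell\Big(Q2^\ell\sum_{r=1}^N\mu_{\ell,r}^2\Big)^{1/2}\le C\sqrt{QL/N}\le C\sqrt{L/T}.
\end{equation}

\emph{The information available.} Divide the calls into epochs $k=1,\dots,T/2$ of $Q$ calls each. In epoch $k$, call a label \emph{past} if its block lies in $\{1,\dots,k-1\}$. At each level, call the first two labels that are not past \emph{active}. Let ${\cal I}_k$ consist of:
\begin{itemize}
\item the seed and all samples $\xi$;
\item the secrets $\theta_1,\dots,\theta_{k-1}$ and all past labels;
\item for every call in epochs $1,\dots,k$, the bits $a^\ell_i\cdot\vartheta^\ell_i$ of the labels active at that call.
\end{itemize}
In epoch $k$, let a surrogate oracle compute each $\kappa$ as if the query were blind from $k$. Then labels with index at most $\kappa-2$ are past, and those with index $\kappa-1$ or $\kappa$ are past or active. So the surrogate run through epoch $k$ is a function of ${\cal I}_k$. It coincides with the true run as long as each query is blind from the index of its epoch.

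A label of level $\ell$ is active in at most $2Q2^\ell$ calls. The pad parts of the corresponding strings $a^\ell_i$ have $4Q2^\ell$ bits, so they are linearly dependent with probability at most $2^{-2Q}$. There are at most $2T$ labels. Condition on samples for which no such dependence occurs. Given $\theta$ and the past pads, the revealed bits of all other labels are then independent and uniform. Consequently $(\theta_j)_{j\ge k}$ is uniform given ${\cal I}_k$, and \eqref{blind} applies with $\eta=2^{-Q}$.

The true output $\hat x$ is therefore blind from $T/2$, except with probability at most
\[
2T2^{-2Q}+16(N+1)T^32^{-Q}<1/2 .
\]
The last block of every level lies beyond $T/2$. On this event, $g_\ell(\hat x)(\vartheta^\ell)\ge\alpha/2$ for every $\ell$. Thus ${\cal E}_N\ge L\alpha/80=L/(320\sqrt T)$. Compare this with \eqref{radlog} and use $\log N\le CL$. \epf

\section{Applications}\label{sec:app}
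In the Hilbert geometry, $\Rad_N\le N^{-1/2}$. Theorem \ref{upper} then gives the high probability order $N^{-1/2}\log^2N$ of \cite{DWZ} for both the objective gap and the infeasibility, without the Slater condition.

For semidefinite constraints, the matrix Rademacher bound \cite{Tropp} gives $\Rad_N\le\sqrt{2\log(2d)/N}$. In this case MLSA needs one leading eigenvector per iteration.

\begin{corollary}\label{vc}
Let ${\cal H}$ in \eqref{groups} have VC dimension $V\ge1$, and let {\bf(A1)}--{\bf(A3)} hold. With $N$ oracle calls and at most $N$ weighted empirical maximizations over ${\cal H}$, MLSA attains
\[
\err(\bar x)\le C\log^{3/2}N\,\sqrt{\frac{V+\log(N/\delta)}N}
\]
with probability at least $1-\delta$, independently of $n$ and $|{\cal H}|$.
\end{corollary}
\pf The maximum defining $\Rad_N$ is attained at extreme points of $\B$, so $\Rad_N\le C\sqrt{V/N}$ by the standard VC bound \cite{LT}. Use this bound in \eqref{par}. Each $u_k$ has the form $(\sum_ir_i\one\{\xi_i\in h\})_h$ with real weights $r_i$. Hence one maximization gives both $p(u_k)$ and $y^k$. \epf

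One could instead let an online learner choose the group. The learner of \cite{LM} has nearly optimal regret but works with explicit covers of ${\cal H}$. The learner of \cite{WSS} uses only empirical optimization, but its average regret is of order $N^{-1/4}$. The bound of \cite{OKK} involves the Rademacher complexity of the joint class of both players, which for general convex losses depends on $n$ \cite{Feldman}. Corollary \ref{vc} avoids these three costs.

\begin{corollary}\label{type}
Let $E$ be a nonzero Banach space. Consider all geometries in which ${\cal Y}$ is a finite-dimensional subspace of $E$, $\B$ is its unit ball, $\K\ne{\cal Y}$ and $p={\rm dist}(\cdot,\K)$. Then ${\cal E}_N\to0$ uniformly over these geometries if and only if $E$ has Rademacher type $q$ for some $q>1$. In that case ${\cal E}_N={\rm O}(N^{1/q-1}\log^2N)$.
\end{corollary}
\pf Type $q$ gives $\Rad_N={\rm O}(N^{1/q-1})$, and Theorem \ref{upper} applies. By Pisier's theorem \cite{Pisier}, a space with no type $q>1$ contains $\ell_1^N$ almost isometrically for every $N$. With $\K=\{0\}$, the supremum of $\Rad_N$ is then $1$, and Theorem \ref{lower} applies. \epf

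In particular, the rate is $N^{-1/2}$ up to logarithms in the space of James \cite{James}, although neither that space nor its dual has an equivalent uniformly convex norm.

\section{Some discussion}\label{sec:dis}
The geometry enters the oracle complexity of \eqref{CP} only through $\Rad_N$, up to logarithms. Passing to a black-box minimax problem discards the products $J(x,\xi)d$, and this can square the number of calls.

Two questions are left open. First, the worst-case ratio ${\cal E}_N/\Rad_N$ lies between orders $\sqrt{\log N}$ and $\log^2N$, and we have not found the exact power. Second, Theorems \ref{sep} and \ref{log} use the full generality of (A2): each sample is queried once, the samples are not convex, and $J$ is not the derivative of $G$. We have not determined the gap between ${\cal E}_N$ and ${\cal E}_N^{\rm Lag}$ for smooth convex samples. Theorems \ref{upper} and \ref{lower} do hold in that narrower model. The constants have not been optimized, and MLSA has not been tested numerically.

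\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}\label{reg}
For positive integers $b,q$ and $N\ge b$,
\[
\Rad_b\le\sqrt{2q}\,\Rad_{qb},\qquad b^{-1/2}\le3\Rad_b,\qquad\Rad_b\le2\sqrt{N/b}\,\Rad_N .
\]
\end{lemma}
\pf Take vectors attaining $\Rad_b$ and repeat each $q$ times. The signed sum has the law of $\sum_i\sigma_i|S_i|u_i$, where the $S_i$ are independent sums of $q$ signs. The Khintchine inequality \cite{Szarek} gives $\E|S_i|\ge\sqrt{q/2}$. Jensen's inequality, conditionally on $\sigma$, then gives $qb\Rad_{qb}\ge\sqrt{q/2}\,b\Rad_b$. This is the first claim. The second follows from it and $\Rad_1\ge1/2$. For the third, take $q=\lfloor N/b\rfloor\ge N/(2b)$ and note that $N\Rad_N\ge qb\Rad_{qb}$, by padding with zeros. \epf

\begin{lemma}\label{mean}
Let $\overline W$ be the mean of $b$ i.i.d.\ variables in $\rho([-1,1]\times\B)$. With probability at least $1-e^{-\Lambda}$,
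\[
|\overline W-\E\overline W|_Y\le\rho\big(7\Rad_b+\sqrt{8\Lambda/b}\big).
\]
\end{lemma}
\pf Write $\overline W-\E\overline W=(v,u)$. We have $\E|v|\le\rho/\sqrt b\le3\rho\Rad_b$. Symmetrization gives $\E p(\pm u)\le2\rho\Rad_b$. Thus $\E|(v,u)|_Y\le7\rho\Rad_b$. Changing one sample changes $|(v,u)|_Y$ by at most $4\rho/b$, and McDiarmid's inequality finishes the proof. \epf

\begin{lemma}\label{cover}
Let $\lambda_1,\dots,\lambda_K>0$. The set $\{1,\dots,K\}$ can be split into at most $2+\frac12\log_2K+2\sum_k1/\lambda_k$ intervals $I$, each having an index $s\le\min I$ with $\max I\le s+\lambda_s$.
\end{lemma}
\pf Put $b_1=1$. While $b_i\le K$, put $b_{i+1}=1+\max_{s\le b_i}\lfloor s+\lambda_s\rfloor>b_i$. The intervals $[b_i,b_{i+1})$, truncated at $K$, have the required property. Suppose there are $q\ge3$ of them, and write $m_i=b_{i+1}-b_i$. For $i\le q-2$ and $b_i<k\le b_{i+1}$, we have $\lambda_k<b_{i+2}-k$. Therefore
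\[
\sum_{k=b_i+1}^{b_{i+1}}\frac1{\lambda_k}\ge\sum_{j=m_{i+1}}^{m_i+m_{i+1}-1}\frac1j
\ge\log\Big(1+\frac{m_i}{m_{i+1}}\Big)\ge\log2+\frac12\log\frac{m_i}{m_{i+1}} .
\]
Sum over $i\le q-2$, and use $m_1\ge1$ and $m_{q-1}\le K$. \epf

\begin{lemma}\label{var}
If $S\ge2$ and $u_i\in\mu_i\V(S)$ for $i=1,\dots,b$, then
\[
\E\Big\|\sum_i\sigma_iu_i\Big\|_\infty\le C\Big(\log S\sum_i\mu_i^2\Big)^{1/2}.
\]
\end{lemma}
\pf Normalize $\sum_i\mu_i^2=1$. The points $U(t)=(u_i(t))_i$ lie in the unit ball of $\R^b$. For increasing indices $t_j$ they satisfy $\sum_j\|U(t_j)-U(t_{j-1})\|^2\le S^2$. An $r$-separated set of these points thus has at most $1+S^2/r^2$ elements. Dudley's entropy bound \cite{LT}, applied to $\{0\}\cup\{\pm U(t)\}$, bounds the expectation by
\[
C\int_0^1\sqrt{\log(3+2S^2/r^2)}\,dr\le C\sqrt{\log S}.
\]
\epf

\begin{thebibliography}{99}
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan, Second-order information in non-convex stochastic optimization: power and limitations, Conference on Learning Theory, 2020.
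\bibitem{BDL} D. Boob, Q. Deng and G. Lan, Stochastic first-order methods for convex and nonconvex functional constrained optimization, Mathematical Programming, 197, 2023.
\bibitem{CLY} D. Carmon, R. Livni and A. Yehudayoff, The sample complexity of ERMs in stochastic convex optimization, arXiv:2311.05398, 2023.
\bibitem{DWZ} Y.-H. Dai, J. Wang and L. Zhang, Stochastic approximation proximal subgradient method for stochastic convex-concave minimax optimization, arXiv:2403.20205, 2024.
\bibitem{Fang} C. Fang, C. J. Li, Z. Lin and T. Zhang, SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator, Advances in Neural Information Processing Systems, 2018.
\bibitem{Feldman} V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, Advances in Neural Information Processing Systems, 2016.
\bibitem{James} R. C. James, Nonreflexive spaces of type 2, Israel Journal of Mathematics, 30, 1978.
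\bibitem{LZ} G. Lan and Z. Zhou, Algorithms for stochastic optimization with functional or expectation constraints, arXiv:1604.03887, 2016.
\bibitem{LM} A. Lazaric and R. Munos, Hybrid stochastic-adversarial on-line learning, Conference on Learning Theory, 2009.
\bibitem{LT} M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{Lin} Q. Lin, S. Nadarajah, N. Soheili and T. Yang, A data efficient and feasible level set method for stochastic convex optimization with expectation constraints, Journal of Machine Learning Research, 21:143, 2020.
\bibitem{Lit} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning, 2, 1988.
\bibitem{LX} W. Liu and Y. Xu, A SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization, arXiv:2501.19214, 2025.
\bibitem{Luo} Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur and A. Hashemi, Unified high-probability analysis of stochastic variance-reduced estimation, arXiv:2605.15388, 2026.
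\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM Journal on Optimization, 19, 2009.
\bibitem{NY} A. Nemirovsky and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{OKK} P. Okoroafor, R. Kleinberg and M. P. Kim, Oracle-efficient hybrid learning with constrained adversaries, arXiv:2603.04546, 2026.
\bibitem{Pisier} G. Pisier, Martingales in Banach Spaces, Cambridge University Press, 2016.
\bibitem{Polyak} B. T. Polyak, A general method of solving extremum problems, Soviet Mathematics Doklady, 8, 1967.
\bibitem{SZ} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, International Conference on Machine Learning, 2013.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari, On the universality of online mirror descent, Advances in Neural Information Processing Systems, 2011.
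\bibitem{Szarek} S. J. Szarek, On the best constants in the Khinchin inequality, Studia Mathematica, 58, 1976.
\bibitem{Tropp} J. A. Tropp, An introduction to matrix concentration inequalities, Foundations and Trends in Machine Learning, 8, 2015.
\bibitem{WZ} D. P. Woodruff and S. Zhou, Tight bounds for adversarially robust streams and sliding windows via difference estimators, Symposium on Foundations of Computer Science, 2021.
\bibitem{WSS} C. Wu, J. Sima and W. Szpankowski, Oracle-efficient hybrid online learning with unknown distribution, Conference on Learning Theory, 2024.
\bibitem{YNW} H. Yu, M. Neely and X. Wei, Online convex optimization with stochastic constraints, Advances in Neural Information Processing Systems, 2017.
\bibitem{YLL} K. Yu, J. Lee and D. Lee, Constrained online convex optimization without Slater's condition, arXiv:2606.31480, 2026.
\bibitem{ZXG} D. Zhou, P. Xu and Q. Gu, Stochastic nested variance reduction for nonconvex optimization, Journal of Machine Learning Research, 21, 2020.
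\end{thebibliography}
\end{document}
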